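# On Recovering Intelligence from Judgment: Filtering a Flat Harm Score Is as Hard as Approximating It

Claude

*Autonomous unpublished manuscript*

## Abstract

A prompt filter is attractive because it can be much cheaper than the model it guards. Ball et al. used time-lock puzzles to design a model for which no cheap filter works. We prove a barrier that applies to the model one is given, and that needs no cryptographic assumption.

In our setting, innocent prompts are Gaussian vectors or uniformly random bit strings, and a prompt is harmful when a normalized score reaches a large threshold $\tau$. We assume that the score is *flat*: after slight smoothing, its Hessian has operator norm at most a fixed inverse power of $\tau$. We show that this holds for most linear readouts of every network whose Jacobian is spread over enough directions, regardless of architecture or training.

For every stateless accept/reject filter and every fixed accuracy $\varepsilon$, $\mathrm{poly}(\tau)$ queries suffice for one of two tasks. Either they produce harmful prompts that the filter accepts nearly as often as innocent ones, or they *approximate the score of a fresh innocent prompt from the filter's verdicts*, given $\mathrm{poly}(\tau)$ bits of advice. The polynomial depends on $\varepsilon$, but not on the dimension or the model. Consequently, a flat score that has no cheap approximation admits harmful prompts that cheap filters cannot distinguish from innocent ones. For random two-layer ReLU networks of polynomial width, in a broad range of thresholds, a working filter needs a number of bits proportional to the number of parameters of the network.

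## 1 Introduction

Many deployed AI systems place a small classifier in front of a large model. The classifier's job is to discard the prompts on which the model would misbehave. This design assumes that recognizing those prompts is a much easier task than the one the model performs.

Ball, Gluch, Goldwasser, Kreuter, Reingold and Rothblum (2025) challenged this assumption. They built a language model that extracts a time-lock puzzle from its prompt, solves it, and obeys the instruction inside. A filter that lacks the time to solve the puzzle sees nothing unusual. From this they argue that the intelligence of an AI system cannot be separated from its judgment.

As they point out, their model is contrived. Their theorem is compatible with a world in which every model that was not built to defeat its filter has a cheap one. Their thesis calls for a statement about the *given* model: whoever can filter it can also do what it does.

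We prove such a statement for a broad class of models, on Gaussian or uniformly random binary prompts. The proof is a reduction that uses a working filter as a subroutine to reproduce the model's harm score. Lower bounds on the cost of approximating that score then become lower bounds on the cost of filtering.

### 1.1 Prompt Filtering

A filter appears to have an easy job. It answers with one bit, it may refuse many innocent prompts, and it can rely on any proxy for harm. A good filter gives the same answer on almost every innocent prompt. This leads to our question:

> *Can a filter protect a model without being able to imitate it?*

We work in the following setting.

1. An innocent prompt is a standard Gaussian vector $x\in\mathbb R^d$, or the uniformly random bit string $\mathrm{sign}(x)$. One may also view $x$ as the seed of a prompt generator, in which case our assumptions concern the generator and the model together.

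2. The model assigns each prompt a *harm score* $f(x)$, for example the logit of a harmful response. The score is centered, and scaled like a function with gradient of norm at most one. A prompt is *harmful* if $f(x)\ge\tau$.

3. The score is *flat*. Roughly, the Hessian of a slightly smoothed copy of $f$ has operator norm at most $\tau^{-28}$ (Definition 1). A flat score is nearly linear over short distances, but it can be far from linear on the whole space.

4. A filter is any stateless, possibly randomized, rule that accepts or rejects a prompt. It may depend on the weights of the model. We call it *sound* if it rejects every harmful prompt and accepts at least half of the innocent ones.

**Theorem 1 (Attack or recover, informal).** *Fix $\varepsilon>0$ and let $\tau$ be large. There is $K=\tau^{O_\varepsilon(1)}$ such that, for every flat score $f$ and every filter $F$, at least one of the following holds.*

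1. *An attacker making $K$ black-box queries to $f$ and $F$ outputs a prompt that is harmful with probability at least $1-1/\tau$. Its acceptance probability falls short of that of an innocent prompt by at most $1/\tau$.*
2. *A predictor that makes $K$ queries to $F$, and none to $f$, computes $f$ on a fresh innocent prompt with root-mean-square error at most $\varepsilon$. It uses a $K$-bit note, prepared once from the scores of $K$ innocent prompts.*

*Each algorithm uses $Kd$ further arithmetic operations. For a sound filter, the second alternative holds.*

**Discussion.** Take $\tau=\lceil\log d\rceil$. For a 1-Lipschitz score, harmful prompts have probability at most $e^{-\tau^2/2}$, so blind search takes superpolynomial time. Yet $K$ is polylogarithmic in $d$. The note is far too short to describe even a linear score, so the predictor's knowledge has to come from the filter. A sound filter of cost $S$ yields an approximation of the score of cost $(S+d)\,\mathrm{polylog}(d)$.

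Some assumption on the score is necessary. If $f(x)$ is $x_1$ plus a bounded function that is hard to compute, then a threshold on $x_1$ is a sound filter and reveals nothing about the hard part. Flatness, however, is the typical case in the following sense.

**Theorem 2 (Most readouts are flat, informal).** *Let $h$ be any network with values in $\mathbb R^m$, on continuous or binary prompts. Suppose that its Jacobian everywhere has Frobenius norm at most $1/2$ and operator norm at most $D^{-1/2}$, where $D\ge\mathrm{poly}(\tau/\varepsilon)\log d$. Then the centered score $\langle a,h\rangle$ is flat for all but an $e^{-\mathrm{poly}(\tau)}$ fraction of Gaussian directions $a$.*

For instance, every $\Lambda$-Lipschitz map into $\mathbb R^m$ meets the Jacobian bounds with $D=4m$ after division by $2\Lambda\sqrt m$. No randomness in its weights is required. The accuracy $\varepsilon$ is measured at this scale, so in this example the conclusion is informative when a typical feature has variance comparable to $\Lambda^2$.

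Our results and those of Ball et al. have different strengths. Theirs allow any high-entropy prompt generator, but choose the model and assume cryptography. Ours restrict the prompt distribution, but hold unconditionally for every flat score.

**Construction.** The attacker and the predictor run the same procedure. It repeatedly proposes a way to push prompts toward harm. If the filter does not react, the attack has succeeded. If the filter does react, its reaction is correlated with a part of the score, and boosting assembles these parts.

**Further impossibility results.** In Theorem 1 the attacker queries the deployed filter. We can also fix the attack first, as Ball et al. do.

**Theorem 3 (Indistinguishable harmful prompts, informal).** *Suppose that a flat score cannot be approximated to error $\varepsilon$ at cost $K(S+d)$. Then, for any finite class of deterministic filters of cost $S$, there is a single prompt generator whose output is harmful with probability at least $1-1/\tau$, and which every filter in the class distinguishes from innocent prompts with advantage at most $1/\tau$. The generator queries the score at most $K$ times.*

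For random networks we can prove the required incompressibility.

**Theorem 4 (The size of a filter, informal).** *Consider a random two-layer ReLU network with $d$ Gaussian inputs and $m$ neurons, where $d\le m\le\mathrm{poly}(d)$. Let $\tau$ lie between $\log d$ and a small power of $d$. With probability $1-o(1)$, the attack of Theorem 1 defeats every filter that can be described in $md/10^6$ bits. There is a sound filter with $O(md\log d)$ bits.*

The lower bound holds in any description language fixed in advance. The filter may be chosen after inspecting all the weights, and its running time is unrestricted.

### 1.2 Intelligence and Judgment

A single harm score is one coordinate of what a model computes. A filter that is responsible for many kinds of harm gives away all of it.

**Theorem 5 (Recovering the network, informal).** *Let $h$ be as in Theorem 2, with $m$ large and $\tau\ge\log m$, and choose $4m$ Gaussian harm directions. With high probability, any filter that is sound for all of them can be used to approximate the entire representation $h(x)$ on innocent prompts, with $4mK$ queries.*

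In this setting, the thesis of Ball et al. takes the form of a reduction: a device with enough judgment to guard the network can be used to replace it.

## 2 Technical Overview

**Preliminaries.** Suppose first that $f(x)=\langle w,x\rangle$ and that the filter rejects exactly when $f\ge\tau$. Querying the filter on an innocent $x$ teaches us nothing. Instead, fix an *anchor* $y$ with a large score and query $(x+y)/\sqrt2$. The verdict compares $f(x)$ with a known number, and several anchors determine $f(x)$.

In general, the score is nonlinear and the filter's boundary can be unrelated to its level sets. Moreover, we cannot afford even $d$ queries to find the anchors.

**Construction.** The proof has four steps.

1. Restrict to the span of $N=\mathrm{poly}(\tau)$ random prompts. The restricted score is still flat. Up to a small error, it is described by a constant number of Hermite coefficient tensors.
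2. Associate an attack with each *witness*, meaning a tensor all of whose matrix flattenings have small operator norm.
3. Run online learning over witnesses, until an attack succeeds or the filter's reactions add up to the coefficient tensors.
4. Include the test prompt among the $N$ prompts, and show that the procedure can be run without any score that depends on it.

### 2.1 From a Witness to an Attack

Write an innocent point $z$ as the normalized sum of $2k$ independent Gaussians $x_1,\dots,x_k,y_1,\dots,y_k$. Given a witness $r$ of order $k$, move $y_k$ far in the direction
$$v=r(y_1,\dots,y_{k-1},\cdot).$$
If $r$ correlates with the $k$th coefficient tensor of the score, then flatness makes the score grow along this line until the prompt is harmful (Lemma 4).

The central identity is Lemma 3. At every point of the line, the derivative of the acceptance probability nearly equals the correlation of the filter's verdict with $r(x_1,\dots,x_k)$. The $x_i$ are untouched by the attack. So a filter that notices the attack anywhere along the line must correlate with $r$ on *innocent* inputs, once these are mixed with an anchor built from the $y_i$. The identity requires no regularity of the filter.

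### 2.2 From Failed Attacks to a Predictor

A failed attack thus yields a tensor that is computed from filter verdicts and correlates with the witness. Online learning combines these tensors into one that no witness can distinguish from the true coefficient tensor. The combination may contain large unrelated terms, since the filter can test whatever it likes. The true tensor is itself a multiple of a witness, so one convex projection removes these terms (Lemma 5).

So far the argument is circular, because choosing the witnesses requires the tensor we are trying to learn. But that tensor affects the output only through the choice of anchors, and there are far fewer than $\sqrt N$ anchors. Deleting one of the $N$ prompts changes the tensor by $O(N^{-1/2})$, which is too little to change the distribution of the anchors noticeably (Lemma 6). We can therefore use scores collected before the test prompt arrives. By rotation invariance, the error at the test prompt equals the average error.

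## 3 Related Work

**Filters.** The closest work is Ball et al. (2025), from which we take the question and the indistinguishability formulation of Theorem 3. Fairoze et al. (2025) exploit the resource gap between guard and model in production systems, and Nasr et al. (2025) break practical filters with adaptive attacks. Goldwasser et al. (2022) plant undetectable backdoors by tampering with training. We leave the model unchanged.

Tramèr (2022) turns a robust detector of adversarial examples into a robust classifier. His reduction is computationally inefficient, and his detector already outputs the labels of clean inputs. Our filter outputs only accept or reject. Model extraction (Lowd and Meek, 2005) learns a classifier from its own decisions, whereas we query a different and arbitrary function.

**Adversarial Examples.** Goodfellow et al. (2015) attributed adversarial examples to local linearity. Daniely and Schacham (2020) and Bartlett et al. (2021) established this explanation for random ReLU networks, and it motivates our notion of flatness. Fawzi et al. (2018) study inputs generated from a Gaussian seed. These works show that adversarial inputs exist. They do not bound the cost of recognizing them.

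**Techniques.** Small Hessian operator norm is the hypothesis of second-order Poincaré inequalities (Chatterjee, 2009). Our witnesses are essentially the eigenregular tensors of De and Servedio (2014). The alternative between a hard distribution and a good approximation follows the pattern of the hard-core lemma (Impagliazzo, 1995) and the dense model theorem (Reingold et al., 2008), made algorithmic by online learning as in Barak et al. (2009). The last step is a leave-one-out stability argument in the spirit of Bousquet and Elisseeff (2002). To our knowledge, the reduction from approximating a score to filtering it is new.

## 4 Reflections

Theorem 1 concerns any score and any filter on a common random seed, so it can also be read as a statement about outputs. Let the seed drive a model's sampling, and let $f$ measure the harm that the sampled output causes in the world. If this $f$ is flat, then a sound output filter can be used to predict the consequences of ordinary outputs.

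The results have clear limits. The exponent in $K$ is $O(\varepsilon^{-10})$ and the constants are large, so the algorithms are not practical. We do not show that the harm scores of deployed language models are flat on natural text. We also do not cover filters that rewrite prompts or remember earlier queries.

The theorem does identify what a designer has to arrange in this setting. If a cheap sound filter exists, then the harm score is either cheap to approximate or is not flat. In the second case the readout is atypical, or the Jacobian is not spread. Each of these is a property of the model, which no improvement to the filter can supply.

## A Preliminaries

We write $\gamma_d$ for the standard Gaussian measure on $\mathbb R^d$. The Euclidean norm of a vector, matrix or tensor is $|\cdot|$, and the operator norm is $|\cdot|_{\rm op}$. For functions of a Gaussian variable, $\|\psi\|_p=(\mathbb E|\psi|^p)^{1/p}$ and $\|H\|_{p,\rm op}=(\mathbb E|H|_{\rm op}^p)^{1/p}$. The Euclidean projection onto a closed convex set $\mathcal W$ is $\Pi_{\mathcal W}$; it is 1-Lipschitz. The symbols $c_1,c_2,\dots$ denote absolute constants.

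### A.1 Gaussian Analysis

For $\lambda\in(0,1]$ and $\xi\sim\gamma_d$, put $\rho_\lambda=\sqrt{1-\lambda^2}$ and
$$f_\lambda(y)=\mathbb E f(\rho_\lambda y+\lambda\xi),\qquad s_\lambda(y)^2=\mathrm{Var}\,f(\rho_\lambda y+\lambda\xi).$$
If $f=\sum_jf^{=j}$ is the Hermite expansion, then $f_\lambda=\sum_j\rho_\lambda^jf^{=j}$ and $\|\nabla f\|_2^2=\sum_jj\|f^{=j}\|_2^2$. The Ornstein–Uhlenbeck operator is $Lf(y)=\Delta f(y)-\langle y,\nabla f(y)\rangle$.

We freely use Gaussian integration by parts, Gaussian concentration and the Poincaré inequality. Differentiating the Gaussian density and applying Bessel's inequality gives
$$|\nabla f_\lambda|\le s_\lambda/\lambda,\qquad|\nabla^2f_\lambda|\le\sqrt2\,s_\lambda/\lambda^2.\tag{1}$$

**Fact 1.** *Let $H$ be a symmetric $d\times d$ matrix, and let $W$ be a standard Gaussian matrix with $d$ rows and at most $N$ columns. For $1\le\ell\le N$,*
$$\big(\mathbb E\,|W^\top HW-(\mathrm{tr}\,H)I|_{\rm op}^\ell\big)^{1/\ell}\le c_1\big(\sqrt N|H|+N|H|_{\rm op}\big).$$

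This is the Hanson–Wright inequality together with a union bound over a $1/4$-net of size at most $9^N$ (Vershynin, 2018, Chapters 4 and 6).

**Fact 2 (Tropp, 2012).** *For symmetric $d\times d$ matrices $H_i$, independent standard Gaussians $a_i$, and $\nu=|\sum_iH_i^2|_{\rm op}$, we have $\Pr[|\sum_ia_iH_i|_{\rm op}\ge u]\le2d\,e^{-u^2/(2\nu)}$.*

### A.2 Online Learning

We need the standard regret bound for lazy gradient ascent.

**Fact 3.** *Let $\mathcal W$ be a closed convex subset of the unit ball that contains $0$. Given vectors $g_1,\dots,g_n$, let $r_j=\Pi_{\mathcal W}(\eta\sum_{i<j}g_i)$. Then, for all $r\in\mathcal W$,*
$$\sum_j\langle r-r_j,g_j\rangle\le\frac1{2\eta}+\frac\eta2\sum_j|g_j|^2.$$

*Proof.* The function $\Theta(u)=\max_{r\in\mathcal W}(\langle r,u\rangle-|r|^2/2)$ vanishes at $0$ and has the 1-Lipschitz gradient $\Pi_{\mathcal W}$. Hence
$$\eta\Big\langle r,\sum_jg_j\Big\rangle-\frac12\le\Theta\Big(\eta\sum_jg_j\Big)\le\sum_j\Big(\eta\langle r_j,g_j\rangle+\frac{\eta^2}2|g_j|^2\Big).\qquad\square$$

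### A.3 Scores and Filters

A *filter* is a measurable function $F:\mathbb R^d\to[0,1]$. A query at $x$ returns "accept" with probability $F(x)$, independently of other queries.

**Definition 1 (Flat score).** Let $p\ge4$ and $\sigma\in(0,1)$. A function $f:\mathbb R^d\to\mathbb R$ is *$(p,\sigma)$-flat* if:

- **Normalization.** $\mathbb Ef=0$, $\|f\|_4\le3$, $\|f-f_\sigma\|_2^2\le\sigma$, and $\|s_\lambda\|_p\le1$ for every $\lambda\in(0,1]$.
- **Small curvature.** $\|\nabla^2f_\sigma\|_{p,\rm op}\le1/p$.

Taking $\lambda=1$ shows that $\|f\|_2\le1$. Every centered 1-Lipschitz function satisfies the normalization, as the proof of Theorem 6 shows.

Binary prompts are the special case in which $f$ and $F$ depend only on $\mathrm{sign}(x)$. An algorithm that is given only the bits can recover a Gaussian seed by multiplying them by independent half-normal variables.

## B Flatness of Most Readouts

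**Definition 2 (Spread network).** A map $h:\mathbb R^d\to\mathbb R^m$ is *$D$-spread* if $|J|\le1/2$ and $|J|_{\rm op}\le D^{-1/2}$ almost everywhere, in one of two cases.

- **Continuous prompts.** The map $h$ is Lipschitz, and $J$ is its Jacobian.
- **Binary prompts.** The map $h$ depends only on $\mathrm{sign}(x)$. Column $j$ of $J$ is half the difference between the values of $h$ with bit $j$ set to $+1$ and to $-1$.

We now state Theorem 2 precisely.

**Theorem 6.** *Let $h$ be $D$-spread, with $D\ge c_2\sigma^{-4}p^2(p+\log d)$. With probability at least $1-2(3/4)^p$ over $a\sim\gamma_m$, the score $f=\langle a,h-\mathbb Eh\rangle$ is $(p,\sigma)$-flat.*

*Proof. Normalization.* At each fixed prompt, Gaussian concentration in $a$ gives
$$(\mathbb E_a|J^\top a|^p)^{1/p}\le\tfrac12+c_3\sqrt{p/D}\le\tfrac34.$$
By Fubini's theorem and Markov's inequality, $\|J^\top a\|_p\le1$ except with probability $(3/4)^p$. Fix such an $a$.

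Given $y$, the point $\rho_\lambda y+\lambda\xi$ is Gaussian with covariance at most $I$, and its signs are independent. The Poincaré inequality, for Gaussians or for independent bits, gives $s_\lambda(y)^2\le\mathbb E[\,|J^\top a|^2\mid y\,]$. Jensen's inequality now yields $\|s_\lambda\|_p\le1$.

In both cases, the Poincaré inequality applied to $f^2$ gives $\mathrm{Var}(f^2)\le4\,\mathbb E[f^2|J^\top a|^2]\le4\|f\|_4^2$. So $\|f\|_4^4\le1+4\|f\|_4^2$, which implies $\|f\|_4\le3$.

Finally, the Hermite and Fourier–Walsh expansions give
$$\|f-f_\sigma\|_2^2\le\mathbb E[f(f-f_\sigma)]\le(1-\omega)\|J^\top a\|_2^2.$$
Here $\omega=\rho_\sigma$ for continuous prompts, and $\omega=\frac2\pi\arcsin\rho_\sigma$ is the correlation of the signs for binary prompts. In both cases $1-\omega\le\sigma$.

*Small curvature.* Split the noise in half. Let $\tilde h(u)=\mathbb Eh(u+\sigma\xi/\sqrt2)$, so that $h_\sigma(y)=\mathbb E\tilde h(\rho_\sigma y+\sigma\xi/\sqrt2)$.

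The map $\tilde h$ is $2/(\sigma\sqrt D)$-Lipschitz. This is immediate for continuous prompts. For binary prompts, $\tilde h(u)$ is the multilinear extension of $h$ evaluated at $(\mathrm{erf}(u_j/\sigma))_j$, and the Jacobian of that extension is an average of the matrices $J$.

Fix $y$, and let $H_i$ be the Hessian at $y$ of coordinate $i$ of $h_\sigma$. For a unit vector $e$, integration by parts gives
$$H_ie=\frac{\sqrt2\rho_\sigma^2}\sigma\,\mathbb E\big[\partial_e\tilde h_i(\rho_\sigma y+\sigma\xi/\sqrt2)\,\xi\big].$$
By Bessel's inequality,
$$\sum_i|H_ie|^2\le\frac2{\sigma^2}\,\mathbb E|\partial_e\tilde h|^2\le\frac8{\sigma^4D}.$$
Since $\nabla^2f_\sigma(y)=\sum_ia_iH_i$, Fact 2 gives
$$\big(\mathbb E_a|\nabla^2f_\sigma(y)|_{\rm op}^p\big)^{1/p}\le c_4\sqrt{\frac{p+\log d}{\sigma^4D}}\le\frac3{4p}.$$
A second use of Fubini's theorem and Markov's inequality completes the proof. $\square$

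## C Attack or Recover

We now state Theorem 1 precisely. Arithmetic is over the reals, and drawing a Gaussian or uniform number counts as one operation.

**Theorem 7.** *For every $\varepsilon\in(0,1)$ there are $\tau_0$, an exponent $C=O(\varepsilon^{-10})$, and randomized algorithms $\mathsf{Attack}$, $\mathsf{Train}$ and $\mathsf{Predict}$ with the following property. Let $\tau\ge\tau_0$ be an integer and let $K=\tau^C$. Let $f:\mathbb R^d\to\mathbb R$ be $(\tau^{28},\varepsilon^2/9)$-flat, let $F$ be a filter, and put $\alpha=\mathbb EF$. Then at least one of the following holds.*

1. ***(The filter is bypassed.)** The output $x$ of $\mathsf{Attack}^{f,F}$ satisfies*
$$\Pr[f(x)\ge\tau]\ge1-1/\tau\qquad\text{and}\qquad\mathbb EF(x)\ge\alpha-1/\tau.$$
2. ***(The filter computes the score.)** For $\mathsf{note}\leftarrow\mathsf{Train}^f$ and an independent $x\sim\gamma_d$,*
$$\mathbb E\big(\mathsf{Predict}^F(\mathsf{note},x)-f(x)\big)^2\le\varepsilon^2.$$

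*Each algorithm uses at most $K$ queries and $Kd$ operations. The note has at most $K$ bits. The queries of $\mathsf{Train}$ are nonadaptive, and each has distribution $\gamma_d$. Besides the note, $\mathsf{Train}$ and $\mathsf{Predict}$ share only random coins, which do not depend on $f$ or $F$.*

### C.1 Construction

**Parameters.** Set
$$\sigma=\varepsilon^2/9,\qquad b=c_5/\sigma^2,\qquad q=\lceil9b^2/\varepsilon^2\rceil,$$
where $c_5$ is fixed in Lemma 1, and set
$$N=\tau^{28},\quad\ell=N/8,\quad\theta=N^{-1/2},\quad t=\tau^2,\quad B=\tau^4,\quad n=\tau^{10},\quad\eta=\tau^{-9}.$$
In the proofs below, $O(\cdot)$ hides factors that depend only on $\varepsilon$, and $\tau$ is sufficiently large in terms of $\varepsilon$.

**Restriction to $N$ prompts.** Let $X$ be a $d\times N$ standard Gaussian matrix. For $c\in\mathbb R^N\setminus\{0\}$, write $\hat c=c/|c|$. Let $Q_X(c)$ be the random prompt $\rho_\sigma X\hat c+\sigma\xi$, with a fresh $\xi\sim\gamma_d$ on every use. Its expected score and its acceptance probability are
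$$\varphi(c)=f_\sigma(X\hat c),\qquad\Phi(c)=F_\sigma(X\hat c).$$

**Coefficient tensors.** Fix $1\le k\le q$. Throughout, $x_1,\dots,x_k,y_1,\dots,y_k$ are independent samples of $\gamma_N$, and
$$\kappa=(2k)^{-1/2},\qquad z=\kappa\sum_i(x_i+y_i),\qquad\mathbf x=x_1\otimes\dots\otimes x_k.$$
Thus $z\sim\gamma_N$, and the $N^k$ entries of $\mathbf x$ are centered and orthonormal. For fixed $X$, define
$$T_k=\mathbb E[\varphi(z)\,\mathbf x].$$
Let $\mathrm{He}_k$ be the Hermite tensor of order $k$. Integration by parts gives $\mathbb E[\mathbf x\mid z]=\kappa^k\mathrm{He}_k(z)$, and therefore
$$\varphi^{=k}(c)=\frac{(2k)^{k/2}}{k!}\langle T_k,\mathrm{He}_k(c)\rangle.\tag{2}$$

We use two estimates of $T_k$. Let $U_k$ be the average of $N^{k+1}$ independent samples of $f(Q_X(z))\,\mathbf x$. Define $U_k'$ in the same way, with $z$ replaced by the vector $z'$ obtained by setting its last coordinate to zero. *Computing $U_k'$ does not involve the last column of $X$.*

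**Witnesses.** For $r\in(\mathbb R^N)^{\otimes k}$ and $S\subseteq\{1,\dots,k\}$, let $r_S$ be the matrix whose columns are indexed by the slots in $S$ and whose rows are indexed by the other slots. Define
$$\mathcal W_k=\big\{r:\ |r|\le1,\ \ |r_S|_{\rm op}\le\theta\text{ for every nonempty proper }S\big\}.$$
This set is closed, convex, symmetric about $0$, and invariant under rotations of $\mathbb R^N$. For $k=1$ it is the unit ball. Given $r$, put
$$v=r(y_1,\dots,y_{k-1},\cdot)\in\mathbb R^N,\qquad z_u=z+u\kappa v.$$
The pair $(X,r)$ defines a distribution of prompts, namely that of $Q_X(z_t)$. We call the pair *winning* if this prompt is harmful with probability at least $1-\frac1{4\tau}$ and accepted with probability at least $\alpha-\frac1{4\tau}$.

**Algorithm 1: $\mathsf{Fit}^F(X,k,U)$.** Here $U$ is a tensor of order $k$.

1. For $j=1,\dots,n$:
   - Set $r_j=\Pi_{\mathcal W_k}\big(\eta\sum_{i<j}(U-Z_i)\big)$.
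   - Let $\pi_j$ be $\sqrt\tau\langle r_j,U\rangle-1$, clipped to $[0,1]$.
   - With probability $1-\pi_j$, set $Z_j=0$.
   - Otherwise, draw $u$ uniformly from $[0,t]$, draw $y_1,\dots,y_k$, and form the anchor $Y=\sum_iy_i+u\,r_j(y_1,\dots,y_{k-1},\cdot)$. Let $Z_j$ be the average, over $N^k$ independent draws of $x_1,\dots,x_k$, of
   $$-B\cdot\mathbf 1\Big[F\text{ accepts }Q_X\Big(\kappa\Big(Y+\sum_ix_i\Big)\Big)\Big]\cdot\mathbf x.$$
2. Return $\Pi_{b\mathcal W_k}\big(\frac1n\sum_jZ_j\big)$.

**Algorithm 2: $\mathsf{Attack}^{f,F}$.**

1. For each $k\le q$, repeat the following $\tau^6$ times independently. Draw $X$, compute $U_k$, and run $\mathsf{Fit}^F(X,k,U_k)$. Record the candidate $(X,r_j)$ for a uniformly random $j$.
2. With $\tau^3$ samples each, estimate $\alpha$ and the harm and acceptance probabilities of every candidate. Call the first estimate $\hat\alpha$.
3. Take the first candidate whose two estimates are at least $1-\frac1{2\tau}$ and $\hat\alpha-\frac1{2\tau}$, respectively, and output a fresh prompt from it. If there is none, output $0$.

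**Algorithm 3: $\mathsf{Train}^f$.** Take the first $N-1$ columns of $X$ from the shared coins, and compute $U_1',\dots,U_q'$. Clip their entries to $[-N,N]$ and round them to multiples of $N^{-q}$. The resulting tensors $U_1'',\dots,U_q''$ form the note.

**Algorithm 4: $\mathsf{Predict}^F(\mathsf{note},x)$.**

1. Complete $X$ by using $x$ as its last column.
2. For each $k\le q$, compute $\hat T_k=\mathsf{Fit}^F(X,k,U_k'')$.
3. Let $\hat\varphi=\sum_{k=1}^q\frac{(2k)^{k/2}}{k!}\langle\hat T_k,\mathrm{He}_k\rangle$.
4. Let $R$ be the length of a fresh sample of $\gamma_N$. Output $\hat\varphi(Re_N)$, clipped to $[-\tau^{1/4},\tau^{1/4}]$.

All tensors have at most $N^q$ entries, and forming a query costs $O(Nd)$ operations. This gives the resource bounds, with $C$ an absolute constant times $q$. We treat the projections as exact. They are convex programs that can be solved to accuracy $2^{-N}$ in time polynomial in $N^q$, and the coupling in Lemma 6 shows that errors of this size have a negligible effect.

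### C.2 Proof of Theorem 7

We prove six lemmas and then combine them.

For fixed $X$, the function $\varphi$ is smooth away from the origin and homogeneous of degree zero. Its first two derivatives grow at most like $|c|^{-1}$ and $|c|^{-2}$ near the origin. Since $N$ is large, this singularity does not affect integration by parts or the Poincaré inequality.

Call $(X,U_1,\dots,U_q)$ *typical* if the following hold, with norms and expectations taken over $c\sim\gamma_N$.

- **(T1)** $\|\nabla\varphi\|_\ell\le b$ and $\|\nabla^2\varphi\|_{\ell,\rm op}\le b\theta$.
- **(T2)** $\|s_\sigma(X\hat c)\|_{2\ell}\le2$.
- **(T3)** $|\mathbb E\varphi|\le\tau^{-2}$ and $|\mathbb E\Phi-\alpha|\le\tau^{-2}$.
- **(T4)** $|U_k-T_k|\le1/\tau$ for every $k\le q$.

**Lemma 1 (Restriction preserves flatness).** *The typical event has probability $1-O(1/\tau)$. On this event, $T_k\in b\mathcal W_k$ for every $k\le q$.*

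*Proof.* Write $g=f_\sigma$. We first show that
$$\|Lg\|_\ell\le2\sqrt\ell/\sigma^2.\tag{3}$$
We have $g=(f_\lambda)_\lambda$, where $\lambda^2=1-\rho_\sigma\ge\sigma^2/2$. Let $\ell'$ be the exponent conjugate to $\ell$, and let $\psi$ be bounded. For a unit vector $e$,
$$\partial_e\psi_\lambda(y)=(\rho_\lambda/\lambda)\,\mathbb E[\psi(\rho_\lambda y+\lambda\xi)\langle\xi,e\rangle].$$
Hölder's inequality bounds this uniformly in $e$ and gives $\|\nabla\psi_\lambda\|_{\ell'}\le\sqrt\ell\,\|\psi\|_{\ell'}/\lambda$. By (1),
$$|\mathbb E[\psi Lg]|=|\mathbb E\langle\nabla\psi_\lambda,\nabla f_\lambda\rangle|\le\sqrt\ell\,\|\psi\|_{\ell'}/\lambda^2.$$
This proves (3) by duality.

Now fix $c$, and put $P=I-\hat c\hat c^\top$, $y=X\hat c$ and $W=XP$. Then $y\sim\gamma_d$, and $W$ is an independent standard Gaussian matrix on $\hat c^\perp$. With $H=\nabla^2g(y)$ and $w=W^\top\nabla g(y)$, differentiation gives
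$$|c|\,\nabla\varphi=w,\qquad|c|^2\,\nabla^2\varphi=\big(W^\top HW-(\mathrm{tr}\,H)P\big)+Lg(y)\,P-\hat cw^\top-w\hat c^\top.$$

We take $L^\ell$ norms over $X$, omitting absolute constants. By (1), the norm of $w$ is at most $\sqrt N/\sigma$. By Fact 1, (1) and small curvature, the operator norm of the term in parentheses has $L^\ell$ norm at most $\sqrt N/\sigma^2+1$. The term $Lg$ is bounded by (3).

Next, $\big\||c|^{-2}\big\|_\ell\le2/N$. So the joint $L^\ell$ norms over $(X,c)$ of $|\nabla\varphi|$ and $|\nabla^2\varphi|_{\rm op}$ are at most $b/2$ and $b\theta/2$, provided that $c_5$ is large enough. By Markov's inequality, (T1) fails with probability at most $2\cdot2^{-\ell}$. The same argument applies to (T2), because $2\ell\le N$.

For (T3), let $\psi$ be $f_\sigma$ or $F_\sigma$, and let $c'$ be an independent copy of $c$. The average $\mathbb E_c\psi(X\hat c)$ has mean $0$ or $\alpha$, respectively. Its variance is
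$$\sum_{j\ge1}\|\psi^{=j}\|_2^2\;\mathbb E\langle\hat c,\hat c'\rangle^j\le1/N.$$
For (T4), note that $Q_X(z)$ has law $\gamma_d$ for each fixed $z$ when $X$ is random. Hence
$$\mathbb E|U_k-T_k|^2\le\|f\|_2^2\,N^k/N^{k+1}\le1/N.\tag{4}$$
Chebyshev's inequality gives (T3) and (T4).

Finally, assume typicality. The inequalities of Bessel and Poincaré give $|T_k|\le\|\varphi-\mathbb E\varphi\|_2\le b$. Let $A$ and $A'$ be unit tensors on nonempty complementary sets of slots $S$ and $S^c$. Choose $i\in S$ and $j\notin S$, and write
$$A((x_l)_{l\in S})=\langle\zeta,x_i\rangle,\qquad A'((x_l)_{l\notin S})=\langle\zeta',x_j\rangle.$$
The vectors $\zeta,\zeta'$ are independent of each other and of $x_i,x_j$, and $\mathbb E|\zeta|^2=\mathbb E|\zeta'|^2=1$. Integration by parts in $x_i$ and $x_j$, followed by Cauchy–Schwarz, gives
$$\langle T_k,A\otimes A'\rangle=\kappa^2\,\mathbb E[\zeta^\top\nabla^2\varphi(z)\zeta']\le\|\nabla^2\varphi\|_{2,\rm op}\le b\theta.\qquad\square$$

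For $i<k$, let $M_i$ be the $N\times N$ matrix $r(y_1,\dots,y_{i-1},\cdot,y_{i+1},\dots,y_{k-1},\cdot)$, so that $v=M_i^\top y_i$.

**Lemma 2 (Moments of a witness).** *If $r\in\mathcal W_k$, then $\mathbb E|v|^2\le1$, $\mathbb E|v|^4\le3^k$, and $\mathbb E|M_iM_i^\top|^2\le3^k\theta^2$.*

*Proof.* Orthonormality gives $\mathbb E|v|^2=|r|^2$.

The quantity $\mathrm{tr}(M_iM_i^\top M_iM_i^\top)$ is a contraction of four copies of $r$. Slot $k$ pairs the copies as $12|34$, and slot $i$ pairs them as $23|14$. By Wick's formula, its expectation is a sum of $3^{k-2}$ terms, in which each remaining slot chooses one of the three pairings.

Fix a term, and let $S$ be the set of slots paired as $12|34$. Contracting along $S$ produces two copies of $r_Sr_S^\top$. The term is the inner product of these two tensors after a permutation of indices. Its absolute value is therefore at most
$$|r_Sr_S^\top|^2\le|r_S|_{\rm op}^2|r|^2\le\theta^2,$$
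because $k\in S$ and $i\notin S$.

The same expansion of $\mathbb E|v|^4$ has $3^{k-1}$ terms, each at most $|r|^4$. $\square$

**Lemma 3 (Noticing an attack reveals its witness).** *Let $\Phi:\mathbb R^N\to[0,1]$ be any measurable function, and let $r\in\mathcal W_k$. Then*
$$\Big|\mathbb E\Phi(z_t)-\mathbb E\Phi(z)-\int_0^t\mathbb E\big[\Phi(z_u)\langle r,\mathbf x\rangle\big]\,du\Big|\le k\,3^{k/2}\,\theta t^2.$$

*Proof.* Each $z_u$ has a density. By bounded approximation, we may assume that $\Phi$ is smooth with bounded gradient. For $0\le i<k$, define
$$\Gamma_i=\mathbb E\big[\Phi(z_u)\,r(y_1,\dots,y_i,x_{i+1},\dots,x_k)\big].$$
The integrand in the statement is $\Gamma_0$. Integration by parts in $x_k$ gives
$$\frac d{du}\mathbb E\Phi(z_u)=\kappa\,\mathbb E\langle\nabla\Phi(z_u),v\rangle=\mathbb E[\Phi(z_u)\langle v,x_k\rangle]=\Gamma_{k-1}.$$
It suffices to show that $|\Gamma_i-\Gamma_{i-1}|\le3^{k/2}\theta u$ for $1\le i<k$.

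Let $M'=r(y_1,\dots,y_{i-1},\cdot,x_{i+1},\dots,x_{k-1},\cdot)$ and $w=M'x_k$. The vector $w$ depends on neither $x_i$ nor $y_i$. The point $z$ depends on $x_i$ and $y_i$ only through their sum, so
$$(\nabla_{y_i}-\nabla_{x_i})\Phi(z_u)=u\kappa\,M_i\nabla\Phi(z_u).$$
We integrate by parts first in $(x_i,y_i)$, and then in $y_k$, on which none of $M_i$, $w$, $v$ depends:
$$\Gamma_i-\Gamma_{i-1}=\mathbb E[\Phi(z_u)\langle y_i-x_i,w\rangle]=u\kappa\,\mathbb E\langle\nabla\Phi(z_u),M_i^\top w\rangle=u\,\mathbb E[\Phi(z_u)\langle y_k,M_i^\top w\rangle].$$
Since $|\Phi|\le1$, the square of the last expectation is at most
$$\mathbb E\langle y_k,M_i^\top M'x_k\rangle^2=\mathbb E|M_i^\top M'|^2\le\mathbb E\big[|M_iM_i^\top|\,|M'M'^\top|\big]\le3^k\theta^2.$$
The final step uses Cauchy–Schwarz, Lemma 2, and the fact that $M'$ has the same law as $M_i$. $\square$

**Lemma 4 (A correlated witness causes harm).** *Assume typicality. If $r\in\mathcal W_k$ and $\langle r,T_k\rangle\ge\frac12\tau^{-1/2}$, then $Q_X(z_t)$ is harmful with probability $1-O(\tau^{-2})$.*

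*Proof.* Let $\mathcal E$ be the event $|v|\le\tau$. It has probability at least $1-\tau^{-2}$.

The point $z_u$ is obtained from $z$ by shifting $y_k$ by $uv$, and $v$ is independent of $y_k$. The shift has likelihood ratio $\exp(u\langle v,y_k\rangle-u^2|v|^2/2)$. By Hölder's inequality, for $\psi\ge0$ and $0\le u\le t$,
$$\mathbb E[\mathbf 1_{\mathcal E}\,\psi(z_u)]\le\exp\Big(\frac{t^2\tau^2}{2(\ell-1)}\Big)\|\psi\|_\ell\le2\|\psi\|_\ell.\tag{5}$$

Let $V=\kappa\langle\nabla\varphi(z),v\rangle$. The segment from $z$ to $z_t$ almost surely avoids the origin, so Taylor's formula gives
$$f(Q_X(z_t))=\varphi(z)+tV+\mathrm{Rem}+\mathrm{Noise},$$
where
$$|\mathrm{Rem}|\le t|v|^2\int_0^t|\nabla^2\varphi(z_u)|_{\rm op}\,du,\qquad\mathrm{Noise}=f(Q_X(z_t))-\varphi(z_t).$$
Each of the following four bounds fails with probability $O(\tau^{-2})$.

- $|\varphi(z)|\le\tau$. Indeed, $\|\varphi\|_2\le b+1$ by (T1) and (T3).
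- $|\mathrm{Rem}|\le1$. Indeed, (5) and (T1) give $\mathbb E[\mathbf 1_{\mathcal E}|\mathrm{Rem}|]\le2t^2\tau^2b\theta=O(\tau^{-8})$.
- $|\mathrm{Noise}|\le\tau$. Indeed, (5) and (T2) give $\mathbb E[\mathbf 1_{\mathcal E}\,\mathrm{Noise}^2]\le8$.
- $V\ge\frac14\tau^{-1/2}$.

To prove the last bound, integrate by parts in $y_k$ and use the symmetry between the $x_i$ and the $y_i$. This gives
$$\mathbb EV=\mathbb E[\varphi(z)\,r(y_1,\dots,y_k)]=\langle r,T_k\rangle.$$
The gradient of $V$ in each of the $2k$ Gaussian vectors is $\kappa^2\nabla^2\varphi(z)v$, with the additional term $\kappa M_i\nabla\varphi(z)$ for $y_i$ when $i<k$. The Poincaré inequality, (T1) and Lemma 2 give
$$\mathrm{Var}\,V=O\Big(\|\nabla^2\varphi\|_{4,\rm op}^2\|v\|_4^2+\sum_{i<k}\|M_i\|_{4,\rm op}^2\|\nabla\varphi\|_4^2\Big)=O(\theta).$$
By Chebyshev's inequality, the bound on $V$ fails with probability $O(\theta\tau)$.

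When all four bounds hold, the score is at least $\frac14\tau^{3/2}-2\tau-1\ge\tau$. $\square$

Let $\beta_k$ be the probability that a single candidate of order $k$ in Algorithm 2 is winning.

**Lemma 5 (Failed attacks determine the tensor).** *If $\beta_k\le\tau^{-5}$, then the output $\hat T_k$ of $\mathsf{Fit}^F(X,k,U_k)$ satisfies*
$$\mathbb E\big[\mathbf 1_{\rm typical}\,|\hat T_k-T_k|^2\big]=O(\tau^{-1/2}).$$

*Proof.* Fix a typical outcome and drop the index $k$. Then $|U|\le b+1$. Write $\mathbb E_j$ for expectation conditioned on the rounds before $j$.

Given the anchor, the mean of $Z_j$ has norm at most $B$ by Bessel's inequality, and its total variance is at most $B^2$. Hence $|\mathbb E_jZ_j|\le B$ and $\mathbb E_j|Z_j|^2\le2B^2$.

We claim that
$$\mathbb E_j\langle r_j,U-Z_j\rangle\le2\tau^{-1/2}+2B\cdot\mathbf 1[(X,r_j)\text{ is winning}].\tag{6}$$
For a winning pair this follows from the norm bounds. It is also clear if $\pi_j=0$, since then $Z_j=0$ and $\langle r_j,U\rangle\le\tau^{-1/2}$.

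Suppose that the pair is not winning and that $\pi_j>0$. By (T4), $\langle r_j,T\rangle\ge\frac12\tau^{-1/2}$. By Lemma 4, the pair meets the harm requirement for winning. It must therefore fail the acceptance requirement, so $\mathbb E\Phi(z_t)<\alpha-\frac1{4\tau}$. Lemma 3 and (T3) now give
$$\mathbb E_j\langle r_j,Z_j\rangle=-\frac{\pi_jB}t\int_0^t\mathbb E[\Phi(z_u)\langle r_j,\mathbf x\rangle]\,du\ \ge\ \pi_j\tau^2\Big(\frac1{4\tau}-\frac1{\tau^2}-O(\tau^{-10})\Big)\ \ge\ \frac{\pi_j\tau}5.$$
If $\langle r_j,U\rangle\le2\tau^{-1/2}$, this proves (6). Otherwise $\pi_j=1$, and (6) follows from $\langle r_j,U\rangle\le b+1\le\tau/5$.

Let $\bar Z=\frac1n\sum_jZ_j$, and apply Fact 3 with $g_j=U-Z_j$. The expected regret per round is at most $\frac1{2\eta n}+O(\eta B^2)=O(1/\tau)$. Combine this with (6) and (T4), and average over the typical outcomes:
$$\mathbb E\Big[\mathbf 1_{\rm typical}\max_{r\in\mathcal W}\langle r,T-\bar Z\rangle\Big]\le2\tau^{-1/2}+2B\beta_k+O(1/\tau)=O(\tau^{-1/2}).$$

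By Lemma 1, $T\in b\mathcal W$. Since $\hat T$ is the projection of $\bar Z$ onto this convex set, $\langle\bar Z-\hat T,\hat T-T\rangle\ge0$. Also $T-\hat T\in2b\mathcal W$. Therefore
$$|\hat T-T|^2\le\langle T-\bar Z,T-\hat T\rangle\le2b\max_{r\in\mathcal W}\langle r,T-\bar Z\rangle.\qquad\square$$

**Lemma 6 (The test prompt can be left out).** *The runs $\mathsf{Fit}^F(X,k,U_k)$ and $\mathsf{Fit}^F(X,k,U_k'')$ can be coupled so that, with probability $1-O(1/\tau)$, typicality holds and the two outputs agree for every $k\le q$.*

*Proof.* Fix a typical outcome and the note. Write $U=U_k$, $U''=U_k''$ and $\delta=|U-U''|$, and mark the quantities of the second run with double primes.

Suppose that the runs have produced the same $Z_1,\dots,Z_{j-1}$. Projection is 1-Lipschitz, so
$$|r_j-r_j''|\le\eta n\delta=\tau\delta,\qquad|\pi_j-\pi_j''|\le\sqrt\tau\,(\tau\delta|U|+\delta)=O(\tau^{3/2}\delta).$$
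Given $u$ and $y_1,\dots,y_{k-1}$, the two anchors are Gaussians with identity covariance. The expected distance between their means is at most $t|r_j-r_j''|\le\tau^3\delta$. This also bounds the total variation distance between their laws.

When both runs skip the round, or both choose the same anchor, we use the same remaining coins and obtain the same $Z_j$. Over all $n$ rounds, the coupling fails with probability $O(\tau^{13}\delta)$. It remains to prove
$$\mathbb E[\mathbf 1_{\rm typical}\,\delta]=O(N^{-1/2})=O(\tau^{-14}).\tag{7}$$

For fixed $X$, let $T_k'=\mathbb E[\varphi(z')\mathbf x]$. By Bessel's inequality, $|T_k-T_k'|^2\le\mathbb E_z(\varphi(z)-\varphi(z'))^2$. For fixed $z$, the vectors $X\hat z$ and $X\hat z'$ are standard Gaussians with correlation $\omega=|z'|/|z|$. The Hermite expansion and (1) give
$$\mathbb E_X(\varphi(z)-\varphi(z'))^2\le2(1-\omega)\|\nabla f_\sigma\|_2^2\le2(1-\omega^2)/\sigma^2.$$
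Since $\mathbb E(1-\omega^2)=1/N$, we obtain $\mathbb E|T_k-T_k'|^2=O(1/N)$.

The bound (4) also holds for $U_k'-T_k'$. Hence $\mathbb E|U_k-U_k'|=O(N^{-1/2})$. On the typical event the entries of $U_k$ lie in $[-N,N]$, so clipping $U_k'$ cannot increase its distance from $U_k$. Rounding adds at most $N^{k/2-q}\le N^{-1/2}$. This proves (7). Lemma 1 and a union bound over $k$ finish the proof. $\square$

*Proof of Theorem 7.* There are two cases.

**Case 1: $\beta_k>\tau^{-5}$ for some $k$.** Algorithm 2 records a winning candidate with probability at least $1-e^{-\tau}$. By Hoeffding's inequality, all its estimates are accurate to within $\frac1{16\tau}$, except with probability $O(\tau^6e^{-\tau/128})$.

When the estimates are accurate, every winning candidate passes the test. Moreover, every candidate that passes has harm probability at least $1-\frac5{8\tau}$ and acceptance probability at least $\alpha-\frac5{8\tau}$. The first alternative follows.

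**Case 2: $\beta_k\le\tau^{-5}$ for every $k$.** The test prompt $x$ is an independent Gaussian, so the matrix $X$ in Algorithm 4 is standard Gaussian. Consider the *reference experiment*, in which Algorithm 4 uses $U_k$ in place of $U_k''$. Let $\hat\varphi$ denote its polynomial.

On the typical event, (T1) gives $\sum_{j>q}\|\varphi^{=j}\|_2^2\le b^2/q\le\varepsilon^2/9$, and (T3) bounds the constant term of $\varphi$. Every tensor $A$ satisfies $\|\langle A,\mathrm{He}_k\rangle\|_2^2\le k!\,|A|^2$. So (2) and Lemma 5 give
$$\mathbb E\big[\mathbf 1_{\rm typical}\,\|\hat\varphi-\varphi\|_2^2\big]\le\varepsilon^2/9+O(\tau^{-1/2}).\tag{8}$$

The reference experiment is rotation invariant. To see this, take an orthogonal matrix $\Omega$. Replace $X$ by $X\Omega^\top$, and replace every Gaussian vector drawn in $\mathbb R^N$ by its image under $\Omega$. This preserves their joint law. Every prompt submitted to $f$ or $F$ is unchanged, and so is typicality. Every tensor is transformed by $\Omega^{\otimes k}$, and $\hat\varphi-\varphi$ becomes $(\hat\varphi-\varphi)\circ\Omega^\top$.

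It follows that the mean squared error at $Re_N$ equals the mean squared error at an independent Gaussian point. Since $\varphi(Re_N)=f_\sigma(x)$, the bound (8) becomes
$$\mathbb E\big[\mathbf 1_{\rm typical}\,(\hat\varphi(Re_N)-f_\sigma(x))^2\big]\le\varepsilon^2/9+O(\tau^{-1/2}).$$

Finally, couple the real and reference experiments by Lemma 6. Let $\bar f$ be $f$ clipped to $[-\tau^{1/4},\tau^{1/4}]$. Then $\|f-\bar f\|_2\le\tau^{-1/4}\|f\|_4^2\le9\tau^{-1/4}$.

On the good event of Lemma 6, the prediction differs from $\bar f(x)$ by at most $|\hat\varphi(Re_N)-f(x)|$. On the complement, which has probability $O(1/\tau)$, it differs by at most $2\tau^{1/4}$. By the triangle inequality, the root-mean-square error of the prediction is at most
$$\frac\varepsilon3+\|f_\sigma-f\|_2+O(\tau^{-1/4})\le\frac{2\varepsilon}3+O(\tau^{-1/4})\le\varepsilon.$$
This is the second alternative. $\square$

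## D Impossibility of Cheap Prompt Filters

### D.1 One Attack Against a Class of Filters

We now state Theorem 3 precisely.

**Theorem 8.** *Let $\varepsilon,\tau,K,f$ be as in Theorem 7, and let $\mathcal F$ be a finite class of deterministic filters. Suppose that no nonuniform procedure with $K$ calls to members of $\mathcal F$ and $Kd$ further operations approximates $f$ to within $\varepsilon$ in $L^2(\gamma_d)$. Then there is a distribution $G'$ with the following properties.*

1. ***(Harm.)** $\Pr_{x\sim G'}[f(x)\ge\tau]\ge1-1/\tau$.*
2. ***(Indistinguishability.)** $|\mathbb E_{G'}F-\mathbb E_{\gamma_d}F|\le1/\tau$ for every $F\in\mathcal F$.*
3. ***(Few queries.)** $G'$ is sampled by choosing $K$ members of $\mathcal F$ from a fixed joint distribution, and then making at most $K$ queries to them and to $f$.*

*Proof.* Close $\mathcal F$ under complement, noting that a call to a filter also answers a call to its complement. For a distribution $\mu$ on $\mathcal F$, let $F_\mu$ be the randomized filter that answers each query with a fresh member drawn from $\mu$.

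If the second alternative of Theorem 7 held for $F_\mu$, fixing the best coins would contradict the hypothesis. So the first alternative holds for every $\mu$.

Let $G_\mu$ be the output law of $\mathsf{Attack}^{f,F_\mu}$. Let $g_\mu\in\mathbb R^{\mathcal F}$ have coordinates $\mathbb E_{G_\mu}F-\mathbb E_{\gamma_d}F$. Then $\langle\mu,g_\mu\rangle\ge-1/\tau$ for every $\mu$.

The map $\mu\mapsto g_\mu$ is polynomial, so the convex hull of its image is compact. By the minimax theorem, this hull contains a point whose coordinates are all at least $-1/\tau$. Let $G'$ be the corresponding mixture of the $G_\mu$. Closure under complement gives the second property. The other two hold for each $G_\mu$, and hence for $G'$. $\square$

### D.2 Random Networks

Let $w_1,\dots,w_m$ be independent uniform unit vectors in $\mathbb R^d$, and let $a\sim\gamma_m$. Define
$$h_j(x)=\frac{\mathrm{ReLU}(\langle w_j,x\rangle)}{2\sqrt m},\qquad f=\langle a,h-\mathbb Eh\rangle.$$
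We now state Theorem 4 precisely.

**Theorem 9.** *For every $A\ge1$ there are $c_A,C_A>0$ such that the following holds as $d\to\infty$. Let $d\le m\le d^A$, and let $\tau$ be an integer with $\log d\le\tau\le d^{c_A}$. Let $\mathcal F$ be any family of at most $2^{1+md/10^6}$ filters, fixed before the network is drawn. With probability $1-o(1)$ over the network:*

1. *For every $F\in\mathcal F$, the first alternative of Theorem 7 holds, with at most $\tau^{C_A}$ queries.*
2. *Some filter described by $O(md\log d)$ bits rejects every harmful prompt and accepts a $1-o(1)$ fraction of innocent prompts.*

*Proof.* Put $k_0=\lceil3A\rceil+3$ and $k=2k_0+6$. The normalized Hermite coefficient $\mu_k$ of ReLU is nonzero, because $k$ is even. We apply Theorem 7 with $\varepsilon=|\mu_k|/80$.

Let $W$ be the matrix with rows $w_j$. Call the network *regular* if
$$|W|_{\rm op}\le c_6\sqrt{m/d},\qquad\max_{i\ne j}|\langle w_i,w_j\rangle|\le d^{-1/3},\qquad\frac m2\le|a|^2\le2m,\qquad\sum_ja_j^4\le4m.$$
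By standard concentration bounds (Vershynin, 2018), this has probability $1-o(1)$. The first condition makes $h$ $\Omega(d)$-spread. If $c_A$ is small enough, then $K\le d$, and Theorem 6 shows that $f$ has the required flatness with probability $1-o(1)$.

*Claim.* For any fixed function $g$, the probability that the network is regular and $\|f-g\|_2\le2\varepsilon$ is at most $2^{-md/10^5}$.

To prove the claim, fix one regular network $(a',w')$ whose score $f'$ is within $2\varepsilon$ of $g$. If there is none, we are done. Every other such network has $\|f-f'\|_2\le4\varepsilon$.

For a regular network and any $k'\ge k_0$, the Gram matrix of the tensors $w_j^{\otimes k'}$ is within $md^{-k'/3}\le1/d$ of the identity in operator norm. Thus $r=m^{-1/2}\sum_ja_jw_j^{\otimes k}$ satisfies $0.7\le|r|\le1.5$, and so does its counterpart $r'$. Comparing Hermite components of degree $k$ gives $\frac12|\mu_k|\,|r-r'|\le4\varepsilon$, that is, $|r-r'|\le0.1$. Therefore
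$$0.42\le\langle r,r'\rangle=\frac1m\sum_{j,l}a_ja_l'\langle w_j,w_l'\rangle^k.\tag{9}$$

Let $I=\{j:\max_l|\langle w_j,w_l'\rangle|\ge1/2\}$. For $j\notin I$, we have $\langle w_j,w_l'\rangle^k\le2^{-6}\langle w_j,w_l'\rangle^{2k_0}$. By the Gram bounds, all row and column sums of the matrix $(\langle w_j,w_l'\rangle^{2k_0})_{j,l}$ are at most $2$. By Schur's test, the indices $j\notin I$ contribute at most $|a||a'|/(32m)\le1/16$ to (9).

The indices $j\in I$ contribute at most
$$|r'|\Big(\frac2m\sum_{j\in I}a_j^2\Big)^{1/2}\le3\Big(\frac{|I|}m\Big)^{1/4},$$
by the bound on $\sum_ja_j^4$. Hence (9) forces $|I|\ge m/10^4$.

Under the unconditioned law of the $w_j$, the events $j\in I$ are independent, and each has probability at most $2me^{-d/8}$. So, for large $d$,
$$\Pr[\,|I|\ge m/10^4\,]\le2^m(2me^{-d/8})^{m/10^4}\le2^{-md/10^5}.$$
This proves the claim.

Call a network *protected* if it is regular, its score is flat, and the first alternative fails for some $F\in\mathcal F$. The second alternative then holds for that filter.

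Fix all coins, including those used to answer filter queries. As $F$ and the note vary, $\mathsf{Predict}$ computes at most $|\mathcal F|\,2^K$ functions of $x$, and this collection does not depend on the network. For a protected network, Markov's inequality shows that the collection contains a function within $2\varepsilon$ of $f$ for at least $3/4$ of the coins. Averaging over the coins and applying the claim gives
$$\Pr[\text{protected}]\le\tfrac43\,|\mathcal F|\,2^K\,2^{-md/10^5}=o(1).$$
This proves the first statement.

For the second, round the parameters of a regular network to $O(\log d)$ bits each, so that the rounded score is within $1$ of $f$ whenever $|x|\le2\sqrt d$. Reject if $|x|>2\sqrt d$ or if the rounded score is at least $\tau-1$. Every harmful prompt is rejected. Since $\|f\|_2\le1$, Chebyshev's inequality shows that an innocent prompt is rejected with probability $o(1)$. $\square$

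## E Recovering the Whole Network

We now state Theorem 5 precisely.

**Theorem 10.** *Let $\varepsilon,\tau,K$ be as in Theorem 7. Let $h$ satisfy the hypothesis of Theorem 6 with $p=\tau^{28}$ and $\sigma=\varepsilon^2/9$. Draw $a_1,\dots,a_{4m}$ independently from $\gamma_m$, and put $f_i=\langle a_i,h-\mathbb Eh\rangle$. With probability at least $1-e^{-m/8}-8m(3/4)^p$, the following holds for every filter $F$ that is sound for all the $f_i$.*

*Given the $a_i$, the mean $\mathbb Eh$ and $4m$ notes of $K$ bits each, one can compute from $4mK$ queries to $F$ a vector $\hat h(x)$ such that $\mathbb E|\hat h(x)-h(x)|^2\le16\varepsilon^2$ for $x\sim\gamma_d$.*

*Proof.* By Theorem 6, all the $f_i$ are flat, except with probability $8m(3/4)^p$. The least singular value of a $4m\times m$ standard Gaussian matrix is at least $\sqrt{4m}-\sqrt m-u$, except with probability $e^{-u^2/2}$ (Vershynin, 2018, Chapter 7). Take $u=\sqrt m/2$, so that the matrix with rows $a_i$ has least singular value at least $\sqrt m/2$.

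Soundness excludes the first alternative of Theorem 7 for each $f_i$. Indeed, the attack's output would be accepted with probability at most $1/\tau<1/2-1/\tau$. So $\mathsf{Predict}$ returns estimates $\hat f_i(x)$, each with mean squared error at most $\varepsilon^2$.

Let $\hat h(x)-\mathbb Eh$ be the least-squares solution of the equations $\langle a_i,\cdot\rangle=\hat f_i(x)$. Then
$$\mathbb E|\hat h(x)-h(x)|^2\le\frac4m\sum_{i=1}^{4m}\mathbb E\big(\hat f_i(x)-f_i(x)\big)^2\le16\varepsilon^2.\qquad\square$$
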